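# A Short Convergence Proof for Local Constrained Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Constrained Bayesian Optimization (LCBO), introduced by Jing, Fan, Ng and Hu, comes with a high-probability bound on its averaged Karush-Kuhn-Tucker (KKT) residuals. We derive that bound from two short lemmas and a telescoping sum. Freezing the estimated multiplier reduces the gradient error to two Gaussian vectors. Concavity of the penalty schedule bounds the cost of increasing the penalty by a constant plus a multiple of the fourth root of the quantity being estimated, so no burn-in phase is needed. The algorithm, parameters and confidence level are unchanged. The resulting bound holds from the first iteration, has smaller constants, and saves a factor equal to the number of constraints in the leading gradient-error term.

## 1 Introduction

Bayesian optimization (BO) uses a probabilistic surrogate to optimize functions that are costly to query. Its global guarantees weaken quickly as the dimension grows, which has motivated local methods that seek only a stationary point. Jing et al. (2026) brought this approach to problems with black-box constraints. Their method, LCBO, takes projected gradient steps on a quadratic penalty estimated by Gaussian processes (GPs). Their main result, Theorem 5.5, bounds the averaged KKT residuals after $K$ iterations by $\mathcal O((1+\mathcal E_K)K^{-1/2})$, where $\mathcal E_K$ accumulates the estimation errors.

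Any proof must handle two difficulties. The estimated gradient contains a product of two estimates, so its error is not Gaussian. Also, each increase of the penalty factor raises the function being minimized; we call the total increase the *drift*. The original proof treats the first difficulty by bounding the value and gradient error of every function, together with the supremum of the posterior mean. It treats the second by finding a burn-in time after which the drift can be absorbed, and analyzing the two phases separately.

We give a shorter proof, based on three observations:

- **The LCBO direction is the posterior mean of a Lagrangian gradient whose multiplier is known from the data.** Only two Gaussian vectors per iteration need to be controlled, whatever the number of constraints.
- **One inequality links the stationarity residual to the decrease of the penalty.** When the penalty is expanded at the new iterate, the terms involving the step length cancel.
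- **The drift is sublinear in the weighted sum $S$ of stationarity residuals.** This gives $S\le a+bS^{1/4}$, and both KKT bounds follow.

The problem is
$$
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad c(x)=0,
$$
with $\mathcal X\subset\mathbb R^d$ and $c=(c_1,\dots,c_m)^\top$. A query at $x$ returns the $m+1$ values $f(x),c_1(x),\dots,c_m(x)$, each with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

## 2 Related Work

**Local Bayesian Optimization.** LCBO builds on GIBO (Müller et al., 2021), whose convergence was proved by Wu et al. (2023). We take from Wu et al. the gradient error function, its comparison with the posterior variance, the Gaussian tail bound, and finite-difference designs. We reprove what we use, and our proof of the tail bound uses the hyperbolic cosine as in Pinelis (1994). The union bound over iterations follows Srinivas et al. (2010). More recently, von Rohr et al. (2026) gave a frequentist analysis of GIBO with sharper kernel-specific error bounds. We know of no proof of the LCBO theorem other than the original.

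**Single-Loop Penalty Methods.** Alacaoglu & Wright (2024) use the same step-size and penalty exponents with a different gradient estimator. They apply their descent estimate twice: first with a crude bound on $\|c\|$ to show that the drift is summable, and then again to obtain the rate. Lu et al. (2024) and Curtis et al. (2026) first establish a separate convergence rate for feasibility. We keep the basic framework of Alacaoglu & Wright and of Jing et al., in which the penalty serves as a potential and a regularity condition converts stationarity into feasibility. Our argument needs neither a second pass nor a preliminary feasibility rate.

**Descent and Summation Inequalities.** Measuring the residual at the new iterate is familiar for exact composite methods (Nesterov, 2013; Taylor et al., 2018), and Rotaru et al. (2024) bound such residuals by the one-step decrease for the difference-of-convex algorithm. Polarization is a standard device for unconstrained inexact gradient steps (Li et al., 2021). Lemma A.2 combines these ideas. Our concavity step is a discrete form of the inequality of Steffensen (1918), written as a telescoping sum of the kind used for adaptive step sizes (Auer et al., 2002). We have not seen it applied to the penalty drift.

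## 3 Preliminaries

### 3.1 Gaussian Process Fundamentals

Let $g$ be a zero-mean GP with kernel $\mathsf k$. Given observations $\mathcal D=(X,y)$, its posterior is a GP with mean and covariance
$$
\begin{aligned}
\mu_{\mathcal D}(x)&=\mathsf k(x,X)\bigl(\mathsf k(X,X)+\sigma^2I\bigr)^{-1}y,\\
\mathsf k_{\mathcal D}(x,x')&=\mathsf k(x,x')-\mathsf k(x,X)\bigl(\mathsf k(X,X)+\sigma^2I\bigr)^{-1}\mathsf k(X,x').
\end{aligned}
$$
The gradient $\nabla g(x)$ then has mean $\nabla\mu_{\mathcal D}(x)$ and covariance $\nabla\mathsf k_{\mathcal D}(x,x)\nabla^\top$, where the two operators act on the two arguments. These covariances depend only on the query locations, and they do not increase when locations are added. The formulas remain valid when each location is chosen from earlier observations.

### 3.2 Modeling for Constrained Bayesian Optimization

As in Jing et al., the functions $g\in\{f,c_1,\dots,c_m\}$ have independent GP priors, and a superscript $(g)$ identifies their posterior quantities. The likelihood factorizes over $g$, so the posteriors are also independent. The vector $\mu^{(c)}_{\mathcal D}$ collects the posterior means of the constraints.

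### 3.3 Notations and Definitions

Norms are Euclidean for vectors and spectral for matrices, and $\nabla c$ is the $m\times d$ Jacobian. We write $\mathrm d(\cdot,\cdot)$ for the distance to a set, $P_{\mathcal X}$ for the projection onto $\mathcal X$, and $N_{\mathcal X}(x)=\{v:\langle v,y-x\rangle\le0\ \text{for all } y\in\mathcal X\}$ for the normal cone. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

**Definition 3.1** (KKT Residuals). The stationarity and feasibility residuals are
$$
r_s(x,\lambda)=\mathrm d^2\bigl(\nabla f(x)+\nabla c(x)^\top\lambda,\,-N_{\mathcal X}(x)\bigr),\qquad r_f(x)=\|c(x)\|^2 .
$$

**Definition 3.2** (Error Functions). Let $\mathsf k_Z$ be the posterior covariance after querying only the rows of $Z$. Set
$$
E(b)=\inf_{Z\in\mathbb R^{b\times d}}\max_g\operatorname{tr}\bigl(\nabla\mathsf k^{(g)}_Z(0,0)\nabla^\top\bigr),\qquad
e(b)=\max_i\mathsf k^{(c_i)}_{0_{b\times d}}(0,0).
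$$
These are the functions $E_{d,k,\sigma}$ and $e_{k,\sigma}$ of Jing et al., with the maximum over the models written out. Note that $e(b)\le\kappa:=\max_i\mathsf k^{(c_i)}(0,0)$.

## 4 The LCBO Algorithm

We recall the algorithm of Jing et al. Its penalty function and acquisition function at iteration $k$ are
$$
Q_k(x)=f(x)+\frac{\rho_k}{2}\|c(x)\|^2,\qquad
\alpha_k(Z)=\max_g\operatorname{tr}\bigl(\nabla\mathsf k^{(g)}_{\mathcal D_{k-1}\cup Z}(x_k,x_k)\nabla^\top\bigr).
$$

**Algorithm 1** (LCBO). Start from data $\mathcal D_0$ and a point $x_1\in\mathcal X$, which may depend on $\mathcal D_0$. For $k=1,2,\dots$:

1. *Local exploration.* Let $Z_1$ consist of $b_k^{(1)}$ copies of $x_k$, and let $Z_2$ minimize $\alpha_k$ over $\mathbb R^{b_k^{(2)}\times d}$. Query both batches and append the results to $\mathcal D_{k-1}$ to form $\mathcal D_k$.
2. *Local exploitation.* Set
$$
\hat\lambda_k=\rho_k\,\mu^{(c)}_{\mathcal D_k}(x_k),\qquad
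\hat g_k=\nabla\mu^{(f)}_{\mathcal D_k}(x_k)+\nabla\mu^{(c)}_{\mathcal D_k}(x_k)^\top\hat\lambda_k,\qquad
x_{k+1}=P_{\mathcal X}(x_k-\eta_k\hat g_k).
$$

## 5 Theoretical Analysis

### 5.1 Assumptions

We work under the three assumptions of Jing et al.

**Assumption 5.1** (Gaussian Process Prior). Each prior has mean zero and a bounded, stationary, positive definite kernel of class $C^4$.

**Assumption 5.2** (Domain). $\mathcal X$ is a compact convex set.

**Assumption 5.3** (Regularity Condition). For some $\gamma>0$ and all $k\ge1$,
$$
\mathrm d\bigl(\nabla c(x_k)^\top c(x_k),\,-N_{\mathcal X}(x_k)\bigr)\ge\gamma\|c(x_k)\| .
$$

We also use their constants. For a given $\delta\in(0,1)$, the numbers $B_f,B_{\nabla f},B_c,B_{\nabla c}$ are high-probability bounds on $f,\nabla f,c,\nabla c$, and $L_{\nabla f},L_{\nabla c}$ are high-probability Lipschitz constants of $\nabla f,\nabla c$. Appendix A.1 gives the formulas. Put
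$$
L=L_{\nabla f}+B_cL_{\nabla c}+B_{\nabla c}^2 .
$$

*Remark 5.4.* The constant $L$, called $L_m$ in the original, is defined through Hessians of the sample paths. The original step size therefore presupposes $C^2$ paths, and so does its restatement below. This holds for RBF kernels and for Matérn kernels with $\nu>2$ (Da Costa et al., 2023), but it does not follow from Assumption 5.1 alone. Appendix B covers the remaining kernels with a modified $L$.

### 5.2 Convergence Analysis

The proofs are in Appendix A.

**Theorem 5.5** (Jing et al., 2026, with improved constants). *Let $\delta\in(0,1)$ and let Assumptions 5.1 and 5.2 hold. Run Algorithm 1 with*
$$
\eta_k=\frac{1}{2L}k^{-1/2},\qquad\rho_k=k^{1/4},
$$
*and put $\lambda_{k+1}=\rho_kc(x_{k+1})$. There is an event of probability at least $1-\delta$ on which Assumption 5.3 implies, for every $K\ge1$,*
$$
\frac1K\sum_{k=1}^Kr_s(x_{k+1},\lambda_{k+1})\le\frac{C_1+C_2\mathcal E_K}{\sqrt K},\tag{1}
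$$
$$
\frac1K\sum_{k=1}^Kr_f(x_{k+1})\le\frac{C_3}{\sqrt K}+\frac{C_4+C_5\mathcal E_K}{K}.\tag{2}
$$
*Here $\mathcal E_K=\sum_{k=1}^K\Delta_k$, where*
$$
\Delta_k=\beta_k\Bigl(mB_{\nabla c}^2\,e(b_k^{(1)})+\bigl(\tilde B_k^2+2L\eta_k\bigr)E(b_k^{(2)})\Bigr),
$$
$$
\beta_k=2\log\frac{\pi^2k^2}{\delta},\qquad\tilde B_k=B_c+\sqrt{m\kappa\beta_k}.
$$
*With $S_\rho=\sum_{k\ge1}(\rho_{k+1}-\rho_k)/\rho_k^2\le\frac14\sum_{k\ge1}k^{-5/4}\le\frac54$, the constants are*
$$
C_1=6L\Bigl(Q_1(x_1)+B_f+\frac{S_\rho B_{\nabla f}^2}{\gamma^2}+B_c^2\Bigl(\frac{L}{\gamma^2}\Bigr)^{1/3}\Bigr),
$$
$$
C_2=6,\qquad C_3=\frac{4B_{\nabla f}^2}{\gamma^2},\qquad C_4=\frac{2C_1}{\gamma^2},\qquad C_5=\frac{2C_2}{\gamma^2}.
$$

Bounding the error functions gives explicit rates. As in the original, $\tilde{\mathcal O}$ treats $\gamma$, the kernel derivatives at the origin, and the expected suprema of Appendix A.1 as constants.

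**Corollary 5.6.** *In Theorem 5.5, take $b_k^{(1)}=k$ and $b_k^{(2)}=dk^2$. Let $n$ be the number of scalar observations made in $K$ iterations, and let $A=m^{7/3}+\sigma^2m^2+\sigma md$. On the same event, Assumption 5.3 implies*
$$
\frac1K\sum_{k=1}^Kr_s(x_{k+1},\lambda_{k+1})=\tilde{\mathcal O}\bigl(AK^{-1/2}\bigr)=\tilde{\mathcal O}\bigl(A\,(md/n)^{1/6}\bigr),
$$
$$
\frac1K\sum_{k=1}^Kr_f(x_{k+1})=\tilde{\mathcal O}\bigl(K^{-1/2}+AK^{-1}\bigr)=\tilde{\mathcal O}\bigl((md/n)^{1/6}+A\,(md/n)^{1/3}\bigr).
$$

*Remark 5.7.* Theorem 5.5 implies the original theorem, including its explicit constants. With $\theta=(L/\gamma^2)^{1/3}$, the differences are as follows.

| | Jing et al. (2026) | This paper |
|---|---|---|
| Range of $K$ | $K>70\,\theta^4$ | $K\ge1$ |
| Prefactor in $C_1$ | $96L$ | $6L$ |
| Coefficient of $B_c^2$ in the bracket of $C_1$ | $(70^{1/4}\theta-1)/2$ | $\theta$ |
| $C_2$ | $90$ | $6$ |
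| Coefficient of $\tilde B_k^2$ in $\Delta_k$ | $m$ | $1$ |
| $\beta_k$ | $2\log(2(m+1)\pi^2k^2/\delta)$ | $2\log(\pi^2k^2/\delta)$ |

Since $c(x_1)\ne0$ almost surely, Assumption 5.3 forces $\gamma^2\le B_{\nabla c}^2\le L$ on our event. Hence $\theta\ge1$, and each of $C_1,C_2,C_4,C_5$ is at most one fifteenth of its original value.

The original corollary is stated for RBF and Matérn-5/2 kernels and has $m^{7/3}+\sigma m^2d$ in place of $A$. Its proof also produces the term $\sigma^2m^2$, which is dominated there when $\sigma\le d$.

## 6 Conclusion

The LCBO convergence theorem follows from a tail bound for two Gaussian vectors, one inequality for a projected step, and the concavity of $t^{1/4}$. The bounds on the prior and the variance comparison are the same arguments as in the original proof. We no longer need its separate confidence bounds for each constraint, its bound on the supremum of the posterior mean, its passage through step lengths, or its burn-in phase.

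## Impact Statement

This work concerns the analysis of an existing algorithm and introduces no new method or application.

## References

Adler, R. J. and Taylor, J. E. *Random Fields and Geometry*. Springer, 2007.

Alacaoglu, A. and Wright, S. J. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. In *AISTATS*, 2024. arXiv:2311.00678.

Auer, P., Cesa-Bianchi, N., and Gentile, C. Adaptive and self-confident on-line learning algorithms. *J. Comput. Syst. Sci.*, 64, 2002.

Curtis, F. E., Guo, L., and Robinson, D. P. A stochastic quadratic penalty method for constrained optimization. arXiv:2612.33247, 2026.

Da Costa, N., Pförtner, M., Da Costa, L., and Hennig, P. Sample path regularity of Gaussian processes from the covariance kernel. arXiv:2312.14886, 2023.

Jing, J., Fan, Z., Ng, S. H., and Hu, Q. Local constrained Bayesian optimization. In *ICML*, 2026. arXiv:2603.07965.

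Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

Lu, Z., Mei, S., and Xiao, Y. Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees. arXiv:2409.09906, 2024.

Marcus, M. B. Gaussian processes with stationary increments possessing discontinuous sample paths. *Pacific J. Math.*, 26:149–157, 1968.

Müller, S., von Rohr, A., and Trimpe, S. Local policy search with Bayesian optimization. In *NeurIPS*, 2021.

Nesterov, Y. Gradient methods for minimizing composite functions. *Math. Program.*, 140, 2013.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

Rotaru, T., Patrinos, P., and Glineur, F. Improved convergence rates for the difference-of-convex algorithm. arXiv:2403.16864, 2024.

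Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

Steffensen, J. F. On certain inequalities between mean values, and their application to actuarial problems. *Skand. Aktuarietidskr.*, 1, 1918.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *J. Optim. Theory Appl.*, 178, 2018.

von Rohr, A., Vernade, C., and Fiedler, C. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.

Wu, K., Kim, K., Garnett, R., and Gardner, J. R. The behavior and convergence of local Bayesian optimization. In *NeurIPS*, 2023. arXiv:2305.15572.

## Appendix A: Proof of Main Theorem and Corollary

### A.1 Properties of the Gaussian Processes

**The constants.** We use the Borell–TIS inequality (Adler & Taylor, 2007, Theorem 2.1.1). It states that an almost surely bounded, separable, centered Gaussian process $Y$ has $M=\mathbb E\sup|Y|<\infty$, and that
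$$
\mathbb P\bigl(\sup|Y|>M+\sigma_*t\bigr)\le e^{-t^2/2}\quad\text{for } t>0,\qquad\text{where }\sigma_*^2=\sup\operatorname{Var}Y .
$$
For $j=0,1,2$, the quantity $\sup_{\mathcal X}\|\nabla^jg\|$ is such a supremum, taken over points and unit directions. It therefore exceeds $M+\sigma_*\sqrt{2\log(2/p)}$ with probability at most $p$. Write $q_j^f(p)$ for this threshold when $g=f$, and $q_j^c(p)$ for the threshold formed from the largest $M$ and $\sigma_*$ among the constraints. The constants of Jing et al. are
$$
\begin{aligned}
B_f&=q_0^f\bigl(\tfrac{\delta}{24}\bigr),& B_{\nabla f}&=q_1^f\bigl(\tfrac{\delta}{24}\bigr),& L_{\nabla f}&=q_2^f\bigl(\tfrac{\delta}{12}\bigr),\\
B_c&=\sqrt m\,q_0^c\bigl(\tfrac{\delta}{24m}\bigr),& B_{\nabla c}&=\sqrt m\,q_1^c\bigl(\tfrac{\delta}{24m}\bigr),& L_{\nabla c}&=\sqrt m\,q_2^c\bigl(\tfrac{\delta}{12m}\bigr).
\end{aligned}
$$
Let $\mathcal B$ be the event that the four bounds and two Lipschitz constants are valid on $\mathcal X$. Bounding spectral norms by Frobenius norms and adding the failure probabilities gives $\mathbb P(\mathcal B)\ge1-\delta/3$.

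**Lemma A.1** (Gradient error). *With probability at least $1-\delta$, the event $\mathcal B$ occurs and*
$$
\|\nabla Q_k(x_k)-\hat g_k\|^2\le2\rho_k^2\Delta_k\qquad\text{for all }k\ge1 .
$$

*Proof.* Split the error as
$$
\nabla Q_k(x_k)-\hat g_k=z_k+\rho_k\nabla c(x_k)^\top w_k,\tag{3}
$$
where
$$
z_k=\nabla f(x_k)+\nabla c(x_k)^\top\hat\lambda_k-\hat g_k,\qquad w_k=c(x_k)-\mu^{(c)}_{\mathcal D_k}(x_k).
$$
Given $\mathcal D_k$, both $x_k$ and $\hat\lambda_k$ are fixed, so $z_k$ and $w_k$ are centered Gaussian vectors.

*Variances.* For any $Z$ with $b_k^{(2)}$ rows, let $x_k+Z$ be its row-wise translate. Discarding data cannot reduce a variance, and the kernels are stationary, so
$$
\max_g\operatorname{tr}\bigl(\nabla\mathsf k^{(g)}_{\mathcal D_k}(x_k,x_k)\nabla^\top\bigr)
\le\alpha_k(Z_2)\le\alpha_k(x_k+Z)
\le\max_g\operatorname{tr}\bigl(\nabla\mathsf k^{(g)}_{Z}(0,0)\nabla^\top\bigr).
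$$
The left side is thus at most $E(b_k^{(2)})$. Likewise, discarding all data except $Z_1$ bounds the posterior variance of each $c_i(x_k)$ by $e(b_k^{(1)})$. Since the posteriors are independent,
$$
\mathbb E\bigl[\|z_k\|^2\mid\mathcal D_k\bigr]\le(1+\|\hat\lambda_k\|^2)E(b_k^{(2)}),\qquad
\mathbb E\bigl[\|w_k\|^2\mid\mathcal D_k\bigr]\le m\,e(b_k^{(1)}).
$$

*Tails.* For a nonzero centered Gaussian vector $y$, the ratio $\|y\|^2/\mathbb E\|y\|^2$ is a convex combination of squared standard normals. For $\beta>0$, the function $t\mapsto\cosh\sqrt{\beta t}$ is increasing and convex on $[0,\infty)$, because its power series has nonnegative coefficients. With $\zeta\sim\mathcal N(0,1)$, the Markov and Jensen inequalities give
$$
\mathbb P\bigl(\|y\|^2>\beta\,\mathbb E\|y\|^2\bigr)\le\frac{\mathbb E\cosh(\sqrt\beta\,\zeta)}{\cosh\beta}=\frac{e^{\beta/2}}{\cosh\beta}\le2e^{-\beta/2}.
$$
Apply this to $z_k$ and $w_k$, conditionally on $\mathcal D_k$, with $\beta=\beta_k$. The failure probabilities sum to at most $\sum_{k\ge1}4\delta/(\pi^2k^2)=2\delta/3$. So with probability at least $1-\delta$, the event $\mathcal B$ occurs and, for all $k$,
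$$
\|z_k\|^2\le\beta_k(1+\|\hat\lambda_k\|^2)E(b_k^{(2)}),\qquad\|w_k\|^2\le\beta_k\,m\,e(b_k^{(1)}).
$$
On this event, $\|\hat\lambda_k\|/\rho_k\le B_c+\|w_k\|\le\tilde B_k$. Since $\rho_k^{-2}=2L\eta_k$, the squared norm of (3) is at most $2\|z_k\|^2+2\rho_k^2B_{\nabla c}^2\|w_k\|^2\le2\rho_k^2\Delta_k$. ∎

### A.2 Technical Lemma

**Lemma A.2** (One projected step). *Let $\nabla Q$ be $\frac1{2\eta}$-Lipschitz on $\mathcal X$. For $x\in\mathcal X$ and $\hat g\in\mathbb R^d$, put $x^+=P_{\mathcal X}(x-\eta\hat g)$ and $\varepsilon=\|\nabla Q(x)-\hat g\|$. Then*
$$
\mathrm d^2\bigl(\nabla Q(x^+),-N_{\mathcal X}(x^+)\bigr)\le\frac2\eta\bigl(Q(x)-Q(x^+)\bigr)+2\varepsilon^2 .
$$

*Proof.* Let $p=(x-x^+)/\eta$ and $v=\nabla Q(x^+)+p-\hat g$. The optimality condition of the projection says that $p-\hat g\in N_{\mathcal X}(x^+)$. Hence the left side is at most $\|v\|^2$, and $\langle p-\hat g,p\rangle\le0$. Now
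$$
\begin{aligned}
\frac2\eta\bigl(Q(x)-Q(x^+)\bigr)
&\overset{①}{\ge}2\langle\nabla Q(x^+),p\rangle-\tfrac12\|p\|^2\\
&\overset{②}{\ge}2\langle v,p\rangle-\tfrac12\|p\|^2
=\|v\|^2+\tfrac12\|p\|^2-\|v-p\|^2\\
&\overset{③}{\ge}\|v\|^2-2\varepsilon^2 .
\end{aligned}
$$

- ① is the quadratic lower bound on $Q(x)$ obtained by expanding at $x^+$.
- ② uses $\langle p-\hat g,p\rangle\le0$.
- ③ uses $\|v-p\|=\|\nabla Q(x^+)-\hat g\|\le\frac12\|p\|+\varepsilon$, which gives $\|v-p\|^2\le\frac12\|p\|^2+2\varepsilon^2$. ∎

### A.3 Proof of Theorem 5.5

*Proof.* Work on the event of Lemma A.1 and fix $K\ge1$. Write
$$
s_k=r_s(x_{k+1},\lambda_{k+1})=\mathrm d^2\bigl(\nabla Q_k(x_{k+1}),-N_{\mathcal X}(x_{k+1})\bigr),\qquad S=\sum_{k=1}^K\frac{s_k}{\rho_k^2}.
$$
Since $N_{\mathcal X}(x_{k+1})$ is a cone, Assumption 5.3 and the triangle inequality give $\gamma\rho_k\|c(x_{k+1})\|\le B_{\nabla f}+\sqrt{s_k}$. Therefore
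$$
r_f(x_{k+1})\le\frac{2B_{\nabla f}^2+2s_k}{\gamma^2\rho_k^2}.\tag{4}
$$
It suffices to prove that $S\le C_1+C_2\mathcal E_K$. Indeed, (1) then follows from $\sum_{k\le K}s_k\le\sqrt K\,S$, and (2) follows by summing (4) and using $\sum_{k\le K}\rho_k^{-2}\le2\sqrt K$.

*Descent.* On $\mathcal B$, the product $\nabla c^\top c$ is $(B_cL_{\nabla c}+B_{\nabla c}^2)$-Lipschitz. So $\nabla Q_k$ is Lipschitz with constant $\rho_kL\le\rho_k^2L=1/(2\eta_k)$, and the two lemmas give
$$
\frac{s_k}{\rho_k^2}\le4L\bigl(Q_k(x_k)-Q_k(x_{k+1})\bigr)+4\Delta_k .
$$
Sum over $k$, using $Q_{k+1}-Q_k=\frac12(\rho_{k+1}-\rho_k)r_f$ and $Q_{K+1}\ge-B_f$:
$$
S\le4L\bigl(Q_1(x_1)+B_f\bigr)+4\mathcal E_K+2L\sum_{k=1}^K(\rho_{k+1}-\rho_k)\,r_f(x_{k+1}).\tag{5}
$$

*Drift.* Combining (4) with $r_f\le B_c^2$ gives
$$
r_f(x_{k+1})\le\frac{2B_{\nabla f}^2}{\gamma^2\rho_k^2}+B_c^2u_k,\qquad u_k=\min\Bigl\{1,\frac{2s_k}{\gamma^2B_c^2\rho_k^2}\Bigr\}.\tag{6}
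$$
Let $t_0=0$ and $t_k=u_1+\dots+u_k$. Since $t_k\le k$, the interval $[t_{k-1},t_k]$, which has length $u_k$, lies to the left of $[k,k+1]$. The concave function $t^{1/4}$ therefore grows on it with slope at least $\rho_{k+1}-\rho_k$. Hence
$$
\sum_{k=1}^K(\rho_{k+1}-\rho_k)u_k\le\sum_{k=1}^K\bigl(t_k^{1/4}-t_{k-1}^{1/4}\bigr)=t_K^{1/4}\le\Bigl(\frac{2S}{\gamma^2B_c^2}\Bigr)^{1/4}.\tag{7}
$$
Insert (6) and (7) into (5). With $H=LB_c^2(32L/\gamma^2)^{1/3}$, the result is
$$
S\le4L\Bigl(Q_1(x_1)+B_f+\frac{S_\rho B_{\nabla f}^2}{\gamma^2}\Bigr)+4\mathcal E_K+H^{3/4}S^{1/4}.
$$
The AM–GM inequality gives $H^{3/4}S^{1/4}\le\frac34H+\frac14S$. Rearranging, and noting that $Q_1(x_1)+B_f\ge0$, we obtain
$$
S\le\frac{16}{3}L\Bigl(Q_1(x_1)+B_f+\frac{S_\rho B_{\nabla f}^2}{\gamma^2}\Bigr)+\frac{16}{3}\mathcal E_K+H\le C_1+C_2\mathcal E_K .\qquad∎
$$

### A.4 Proof of Corollary 5.6

*Proof.* For a fixed design, a posterior variance is at most the mean squared error of any estimator. The sample mean gives $e(k)\le\sigma^2/k$.

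Let $\kappa_1$ and $\kappa_2$ bound the prior variances of $\partial_jg$ and $\partial_j^2g$, respectively, for all $g$ and $j$. Query $q$ times at the origin and $q$ times at distance $h$ along each coordinate axis. By Taylor's formula in mean square, the forward difference of the sample means estimates $\partial_jg(0)$ with mean squared error at most
$$
\frac{\kappa_2h^2}{4}+\frac{2\sigma^2}{qh^2}.
$$
For the best $h$, this equals $\sigma\sqrt{2\kappa_2/q}$.

For $k\ge2$, take $q=\lfloor k^2/2\rfloor\ge k^2/3$, which uses $(d+1)q\le dk^2$ queries. For $k=1$, take $q=1$ along $d-1$ axes and estimate the last derivative by zero. This gives
$$
E(dk^2)\le\frac{\sigma d\sqrt{6\kappa_2}}{k}+\kappa_1\mathbf 1_{\{k=1\}} .
$$
Each of $B_c^2$, $B_{\nabla c}^2$, $\tilde B_k^2$, $L$ and $Q_1(x_1)$ is $\tilde{\mathcal O}(m)$. Thus $C_1=\tilde{\mathcal O}(m^{7/3})$ and $\mathcal E_K=\tilde{\mathcal O}(\sigma^2m^2+\sigma md+m)$. Finally, $n=(m+1)\sum_{k\le K}(k+dk^2)=\Theta(mdK^3)$. Substituting into (1) and (2) proves the claim. ∎

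## Appendix B: Kernels with Rougher Sample Paths

This appendix addresses the point raised in Remark 5.4 and is not used in Appendix A. A $C^4$ kernel only ensures that the mean-square Hessian has a continuous covariance. A stationary GP with continuous covariance can be unbounded on every interval (Marcus, 1968), so the original $L$ can be infinite. The following change gives a finite $L$ for every kernel in Assumption 5.1.

If the second derivatives of a stationary $C^2$ kernel differ from their values at the origin by $\mathcal O(\|h\|^2)$, then the sample gradients are locally Hölder of every order below one (Da Costa et al., 2023, main theorem, stationary case). A stationary $C^4$ kernel is even, so it meets this condition.

In Appendix A.1, replace $\sup_{\mathcal X}\|\nabla^2g\|$ by the $\frac45$-Hölder seminorm of $\nabla g$ on $\mathcal X$, which is again the supremum of a bounded centered Gaussian process. Then $L_{\nabla f}$ and $L_{\nabla c}$ become Hölder constants. Set
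$$
L=L_{\nabla f}+B_cL_{\nabla c}+B_{\nabla c}^2\operatorname{diam}(\mathcal X)^{1/5}.
$$
Since $t^{4/5}\le\rho t+\rho^{-4}$ for $t\ge0$ and $\rho>0$, on $\mathcal B$ we have
$$
\|\nabla Q_k(x)-\nabla Q_k(y)\|\le\rho_kL\|x-y\|^{4/5}\le\frac{\|x-y\|}{2\eta_k}+\tau_k,\qquad\tau_k=L\rho_k^{-3}.
$$
With such a slack $\tau$, step ① of Lemma A.2 loses $2\tau\|p\|\le\frac18\|p\|^2+8\tau^2$. In step ③ we use
$$
\|v-p\|^2\le\bigl(\tfrac12\|p\|+\tau+\varepsilon\bigr)^2\le\tfrac38\|p\|^2+6\tau^2+6\varepsilon^2 .
$$
The terms in $\|p\|^2$ still cancel, so the lemma holds with $6\varepsilon^2+14\tau^2$ in place of $2\varepsilon^2$. Because $\sum_k\tau_k^2/\rho_k^2=L^2\sum_kk^{-2}\le2L^2$, the proof in Appendix A.3 gives (1) and (2) with $3\mathcal E_K+7L^2$ in place of $\mathcal E_K$. For a fixed domain, $L^2=\tilde{\mathcal O}(m^2)$, so the rates of Corollary 5.6 are unchanged.
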